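# A short proof of the semi-local convergence of the Newton-HSS method under the center Lipschitz condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Newton–Kantorovich theorem of Zhong, Chen and Guo for the Newton-HSS method under the center Lipschitz condition. One descent inequality for the residual replaces the majorizing sequence, and one eigenvector replaces the perturbation analysis of the HSS iteration matrix. The original proof tacitly uses an inequality $r_1\le r_3$ between two radii, and we show that the statement can fail without it. With this inequality we obtain the whole theorem, and its lower bound on the number of inner steps is not needed.

*2010 Mathematics Subject Classification.* 65F10, 65H10.

*Key words and phrases.* Nonlinear equations, Newton-HSS method, Newton–Kantorovich theorem, center Lipschitz condition.

## 1. Introduction

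We study the system
$$F(x)=0,\tag{1}$$
where $F:\mathbb D\subset\mathbb C^n\to\mathbb C^n$ is continuously differentiable on an open convex set. An inexact Newton method [6] for (1) sets $x_{k+1}=x_k+d_k$, where $d_k$ approximately solves
$$F'(x_k)d=-F(x_k).\tag{2}$$
When the Jacobian is positive definite, meaning that its Hermitian part is, (2) can be solved by the Hermitian and skew-Hermitian splitting (HSS) iteration of Bai, Golub and Ng [2]. This gives the Newton-HSS method of Bai and Guo [3].

A local convergence theorem, such as the one in [3], starts from a known solution. A semi-local theorem uses only data near the initial point $x_0$. Guo and Duff [9] gave such a theorem for Lipschitz Jacobians, and Argyros, George and Magreñán [1] later published a corrected version. Chen, Wu and Lin [5] treated a modified method under a Hölder condition. Zhong, Chen and Guo [11] worked under the following condition of Wang [10].

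**Definition 1.1.** Let $L$ be a positive, locally integrable function on $[0,\infty)$. A matrix-valued map $G$ satisfies the *center Lipschitz condition with the $L$-average* on the open ball $B(x_0,r)$ if
$$\|G(x)-G(x')\|\le\int_{\|x'-x_0\|}^{\|x'-x_0\|+\|x-x'\|}L(u)\,du\qquad\text{whenever }\|x'-x_0\|+\|x-x'\|<r .$$

The proof of the main result of [11], Theorem 3.4 there, has three parts. It constructs and analyzes a scalar majorizing sequence, estimates the variation of the HSS iteration matrix, and compares the iterates with the scalar sequence by an induction on three inequalities.

We use none of these. For an explicit decreasing function $w$, we show that a step of length $s$, taken at distance $\rho$ from $x_0$, lowers $\|F\|$ by at least $\int_\rho^{\rho+s}w$. This inequality both confines the iterates to a ball and makes the step lengths summable.

The closest earlier argument known to us is that of Ferreira and Svaiter [8], who analyze inexact Newton methods through invariant regions. Our condition (11) and invariant (13) are counterparts of their tolerance bound and their regions. They use an auxiliary iteration in two scalar variables and require a majorant with convex derivative, which here would mean that $L$ is nondecreasing. We avoid both by estimating with the actual distance and step length. Summing steps against the decrease of a function is a classical device; see Caristi [4] and, for inexact Newton methods, Eisenstat and Walker [7].

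Section 2 recalls the method, and Section 3 contains the theorem and its proof. Section 4 gives the Lipschitz case and the counterexample, and Section 5 concludes. An appendix, not used in the proof, treats the variant of the method in which the inner residual is never tested.

## 2. Newton-HSS iteration

All norms are Euclidean or spectral. Write
$$H(x)=\tfrac12\big(F'(x)+F'(x)^*\big),\qquad S(x)=\tfrac12\big(F'(x)-F'(x)^*\big).$$

**Algorithm 2.1 (Newton-HSS [3, 11]).** Choose $x_0$, $\alpha>0$ and tolerances $0\le\eta_k\le\eta$, where $0<\eta<1$. For $k=0,1,\dots$:

1. Starting from $d_{k,0}=0$, perform $l_k$ steps
$$\begin{aligned}(\alpha I+H(x_k))\,d_{k,l+1/2}&=(\alpha I-S(x_k))\,d_{k,l}-F(x_k),\\ (\alpha I+S(x_k))\,d_{k,l+1}&=(\alpha I-H(x_k))\,d_{k,l+1/2}-F(x_k),\end{aligned}\tag{3}$$
to obtain $d_k=d_{k,l_k}$ satisfying
$$\|F(x_k)+F'(x_k)d_k\|\le\eta_k\|F(x_k)\|.\tag{4}$$
2. Set $x_{k+1}=x_k+d_k$.

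The test (4) is part of the algorithm in [11], and the proof there uses it at every step.

Suppose that $H=H(x)$ is positive definite, and put $S=S(x)$. The iteration matrix of (3) is
$$T(\alpha;x)=(\alpha I+S)^{-1}K(\alpha I-S),\qquad K=(\alpha I-H)(\alpha I+H)^{-1}.\tag{5}$$
As in [2], it is similar to the product of $K$, which has norm less than $1$, and the unitary matrix $(\alpha I-S)(\alpha I+S)^{-1}$. Hence, if $F'(x_k)$ is positive definite,
$$d_{k,l}=-\big(I-T(\alpha;x_k)^l\big)F'(x_k)^{-1}F(x_k)\tag{6}$$
tends to the solution of (2) as $l\to\infty$. The $k$-th step is then *well defined*: the systems (3) are nonsingular, and any tolerance $\eta_k>0$ is met for all large $l_k$.

## 3. Semi-local convergence theorem under the center Lipschitz condition with the L-average

**Assumption 3.1.** The ball $B(x_0,r)$ lies in $\mathbb D$, the matrix $F'(x_0)$ is positive definite, and the following hold.

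**(A1)** There are positive constants $\beta,\gamma,\delta$ with
$$\max\{\|H(x_0)\|,\|S(x_0)\|\}\le\beta,\qquad\|F'(x_0)^{-1}\|\le\gamma,\qquad\|F(x_0)\|\le\delta.$$

**(A2)** $H$ and $S$ satisfy Definition 1.1 on $B(x_0,r)$ with functions $L_h$ and $L_s$.

Put $L=L_h+L_s$ and $\Lambda(t)=\int_0^tL(u)\,du$. By (A2),
$$\|F'(x+d)-F'(x)\|\le\Lambda(\rho+\|d\|)-\Lambda(\rho)\qquad\text{if }\rho=\|x-x_0\|\text{ and }\rho+\|d\|<r.\tag{7}$$

We take the hypotheses and constants of [11] in the form in which its proofs use them. Let
$$a=(1+\eta)\gamma,\qquad b=1-\eta,\qquad c=2\gamma\delta,\qquad a\Lambda(r_0)=b.$$
The convergence criterion of [11] is
$$c\le a\int_0^{r_0}uL(u)\,du,\tag{8}$$
and $r_1\in(0,r_0]$ is the root of
$$a\int_0^{r_1}L(u)(r_1-u)\,du-br_1+c=0.\tag{9}$$
With $\theta=\|T(\alpha;x_0)\|$ and $\tau>0$ such that $(1+\tau)\theta<1$, the radius $r_3$ is defined by
$$\Lambda(r_3)=2(\alpha+\beta)\left(\sqrt{1+\frac{\alpha\tau\theta}{(2+\tau\theta)\gamma(\alpha+\beta)^2}}-1\right).\tag{10}$$
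As in [11], the radii $r_0$ and $r_3$ are assumed to exist whenever they are used.

Theorem 3.4 of [11] assumes (8), Assumption 3.1 with $r=\min\{r_1,r_3\}$, and $\liminf l_k>\lceil\ln\eta/\ln((1+\tau)\theta)\rceil$. It asserts that the iteration is well defined and converges to a zero of $F$ in $\overline{B(x_0,r)}$. Its proof applies estimates valid on $B(x_0,r)$ to iterates known only to lie within distance $r_1$ of $x_0$, so it presupposes $r_1\le r_3$. Example 4.2 shows that some restriction of this kind is necessary.

Our proof uses the strictly decreasing function
$$w(t)=\frac ba-\Lambda(t)=\int_t^{r_0}L(u)\,du .$$
Note that $\int_0^{r_0}w=\int_0^{r_0}uL(u)\,du$, and that (9) reads $a\int_0^{r_1}w=c$. Whenever
$$\delta<\int_0^{r_0}uL(u)\,du,\tag{11}$$
we define $R\in(0,r_0)$ by $\int_0^Rw=\delta$, so that $w(R)>0$. Since $a\delta<c$, the criterion (8) implies both (11) and $R<r_1$.

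The only role of $r_3$ is the following.

**Lemma 3.2.** *If Assumption 3.1 holds with $r\le r_3$, then $F'$ is positive definite on $B(x_0,r)$.*

*Proof.* Let $\lambda>0$ be the least eigenvalue of $H(x_0)$, let $v$ be a corresponding unit eigenvector, and put $S_0=S(x_0)$. By (5),
$$T(\alpha;x_0)^*(\alpha I-S_0)v=\frac{\alpha-\lambda}{\alpha+\lambda}\,(\alpha I+S_0)v .$$
The vectors $(\alpha I\pm S_0)v$ have the same nonzero norm, because $S_0$ is skew-Hermitian. Hence
$$\theta\ge\frac{\alpha-\lambda}{\alpha+\lambda},\qquad\text{and so}\qquad\tau\theta<1-\theta\le\frac{2\lambda}{\alpha+\lambda}.\tag{12}$$
Also $1/\gamma\le\|F'(x_0)v\|\le\lambda+\beta$. Using $\sqrt{1+y}-1\le y/2$ in (10), we get for $x\in B(x_0,r)$
$$\|H(x)-H(x_0)\|\le\Lambda(r_3)\le\frac{\alpha\tau\theta}{2\gamma(\alpha+\beta)}\le\lambda\,\frac{\alpha(\lambda+\beta)}{(\alpha+\lambda)(\alpha+\beta)}<\lambda.\qquad\square$$

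**Theorem 3.3.** *Suppose that (11) holds and that Assumption 3.1 holds with a radius $r>R$. Suppose also that either $r\le r_3$ or $F'$ is positive definite on $B(x_0,r)$. Then Algorithm 2.1 is well defined. Whatever numbers $l_k$ are used to meet (4), the iterates stay in $\overline{B(x_0,R)}\subset B(x_0,r)$ and converge to a zero $x_*$ of $F$, with*
$$\|x_k-x_*\|\le\|F(x_k)\|/w(R).$$
*In particular, this holds under the hypotheses of [11, Theorem 3.4] whenever $r_1\le r_3$.*

*Proof.* In either case $F'$ is positive definite on $B(x_0,r)$, by Lemma 3.2 or by assumption. So the step from any point of this ball is well defined. Put $\rho_k=\|x_k-x_0\|$. We prove by induction that
$$\rho_k\le R\qquad\text{and}\qquad\|F(x_k)\|\le\int_{\rho_k}^Rw.\tag{13}$$
For $k=0$ this follows from the definition of $R$. Assume (13) for $k$, and write $x=x_k$, $d=d_k$, $\rho=\rho_k$, $s=\|d\|$.

By (A1), (7) and (4),
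$$\big(1/\gamma-\Lambda(\rho)\big)s\le\|F'(x)d\|\le(1+\eta)\|F(x)\|.$$
Multiplying by $(1-\eta)/(1+\eta)\le1$ gives
$$w(\rho)\,s\le(1-\eta)\|F(x)\|.\tag{14}$$
Since $w$ decreases, (13) gives $\|F(x)\|\le w(\rho)(R-\rho)$. As $w(\rho)>0$, it follows that $\rho_{k+1}\le\rho+s\le R$.

Thus (7) applies along the step, and $\|F'(x+td)-F'(x)\|\le w(\rho)-w(\rho+ts)$ for $0\le t\le1$. Integrating, and using (4) and then (14), we obtain
$$\|F(x_{k+1})\|\le\eta\|F(x_k)\|+w(\rho)s-\int_\rho^{\rho+s}w\;\le\;\|F(x_k)\|-\int_\rho^{\rho+s}w.\tag{15}$$
By (13), the right side is at most $\int_{\rho+s}^Rw\le\int_{\rho_{k+1}}^Rw$. This completes the induction.

Inequality (15) also gives $w(R)\|d_k\|\le\|F(x_k)\|-\|F(x_{k+1})\|$, and therefore
$$\sum_{j\ge k}\|d_j\|\le\|F(x_k)\|/w(R).$$
So $x_k$ converges to a point $x_*\in\overline{B(x_0,R)}$, with the stated error bound. By (4), $(1-\eta)\|F(x_k)\|\le\|F'(x_k)d_k\|\to0$, and hence $F(x_*)=0$.

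Finally, under the hypotheses of [11] with $r_1\le r_3$, we have (11) and $R<r_1=r\le r_3$. $\square$

**Remark 1.** The proof uses neither a lower bound on $\liminf l_k$ nor any monotonicity of $L$, and it allows equality in (8). The radius $r=\min\{r_1,r_3\}$ is admissible already when $R<r_3$. If $F'$ is positive definite on $B(x_0,r_1)$ and Assumption 3.1 holds there, no condition on $r_3$ is needed.

## 4. Application

For constant $L$, the quantities in Theorem 3.3 are explicit.

**Corollary 4.1.** *Let $L_h$ and $L_s$ be constants with sum $L$, and put $\kappa=(1-\eta)/(1+\eta)$. Suppose that $2\gamma^2L\delta<\kappa^2$, and let*
$$R=\frac{\kappa-\sqrt{\kappa^2-2\gamma^2L\delta}}{\gamma L}.$$
*If, for some $r>R$, Assumption 3.1 holds and $F'$ is positive definite on $B(x_0,r)$, then the iterates of Algorithm 2.1 converge to a zero of $F$ in $\overline{B(x_0,R)}$.*

*Proof.* Here $w(t)=\kappa/\gamma-Lt$. So (11) reads $2\gamma^2L\delta<\kappa^2$, and $R$ is the smaller root of $\int_0^Rw=\delta$. $\square$

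The next example shows that [11, Theorem 3.4] can fail when $r_3<r_1$. The reason is that $r_3\to0$ as $\tau\to0$, while $r_1$ does not depend on $\tau$.

**Example 4.2.** Let $n=1$, $F(x)=(1+i)x-1$ and $x_0=0$. Take
$$\beta=\gamma=\delta=1,\quad L_h=L_s=\tfrac1{32},\quad\alpha=3,\quad\eta_k=\eta=\tfrac13,\quad\tau=\tfrac15,\quad l_k=4.$$
Assumption 3.1 holds for every $r$, and $\theta=1/2$, $r_0=8$, $r_1=4$. The criterion (8) reads $2\le8/3$. The condition on $l_k$ reads $4>3$, and (4) holds because $\theta^4\le1/3$. However,
$$r_3=16\Lambda(r_3)\le\frac{16\,\alpha\tau\theta}{2\gamma(\alpha+\beta)}=\frac35,$$
while the only zero of $F$ has modulus $1/\sqrt2>3/5$. So $\overline{B(x_0,\min\{r_1,r_3\})}$ contains no zero of $F$.

## 5. Conclusion

Once the tacit condition $r_1\le r_3$ is stated, the semi-local convergence theorem of [11] follows from the descent inequality (15). The HSS splitting enters only to ensure that the residual test can be met. For that, positive definiteness of the Jacobian suffices, and Lemma 3.2 supplies it.

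## Appendix. The iteration without the residual test

One may also prescribe the numbers $l_k$ in advance and omit (4). The proof in [11] does not cover this variant, since a condition on $\liminf l_k$ says nothing about the first steps. We show that the conclusion still holds.

**Proposition A.1.** *Suppose that (8) holds, that $r_1\le r_3$, and that Assumption 3.1 holds with $r=r_1$. Then, for arbitrary positive integers $l_k$, the iterates of Algorithm 2.1 with (4) omitted stay in $B(x_0,r_1)$ and converge to a zero of $F$.*

*Proof.* Put $A_0=F'(x_0)$, $T_0=T(\alpha;x_0)$ and
$$\xi=\gamma\Lambda(r_1),\qquad\nu=\frac\gamma\alpha\Big(\beta\Lambda(r_1)+\tfrac14\Lambda(r_1)^2\Big),\qquad\varepsilon=\frac{1-\theta}{3-\theta}.$$
From (10), and from (12) together with $\lambda\le\beta$, we get
$$\xi+\nu\le\frac{\tau\theta}{2+\tau\theta}<\varepsilon,\qquad\xi\le\frac{\alpha\varepsilon}{\alpha+\beta}\le\frac{1+\theta}2\,\varepsilon.\tag{16}$$
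On $\overline{B(x_0,r_1/2)}$, the map $\Phi(x)=x-A_0^{-1}F(x)$ is a $\xi$-contraction. By (9),
$$\|\Phi(x)-x_0\|\le\gamma\delta+\gamma\int_0^{r_1/2}\Lambda\le\tfrac12\Big(c+a\int_0^{r_1}\Lambda\Big)=\tfrac12br_1 .$$
So $F$ has a zero $x_*$ with $2\|x_*-x_0\|<r_1$.

Let $e=x-x_*$ satisfy $\|e\|\le\|x_0-x_*\|$, and let $x^+$ be the iterate obtained from $x$ with $l$ inner steps. It is well defined by Lemma 3.2. It suffices to prove $\|x^+-x_*\|\le q\|e\|$ with $q<1$ independent of $x$ and $l$.

Put $A=F'(x)$, $T=T(\alpha;x)$ and $J=\int_0^1F'(x_*+te)\,dt$, so that $F(x)=Je$. Put $M=(\alpha^2I+H(x)S(x))/(2\alpha)$, and let $M_0$ be its value at $x_0$. Every point $x'$ of the segment $[x_*,x]$ satisfies $\|x'-x_0\|+\|x-x'\|<r_1$. Hence (A1) and (A2) give
$$\gamma\|A-J\|+\gamma\|J-A_0\|\le\xi,\qquad\gamma\|M-M_0\|\le\nu/2 .$$
The matrix $N=M+A/2=(\alpha I+H(x))(\alpha I+S(x))/(2\alpha)$ satisfies $T=I-N^{-1}A$. For any $z$, expansion shows that $y=z-N^{-1}Jz$ satisfies
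$$y-p=T_0(z-p),\quad\text{where}\quad A_0p=-\big(M-M_0+\tfrac12(A-J)\big)(y-z)-\tfrac12(J-A_0)(y+z).\tag{17}$$
Thus $\|y\|\le\theta\|z\|+2\|p\|\le\theta\|z\|+\varepsilon(\|y\|+\|z\|)$. This gives $\|y\|\le q_1\|z\|$ with $q_1=(\theta+\varepsilon)/(1-\varepsilon)<1$. Taking $z=e$ settles the case $l=1$.

The same computation applies with $A$ in place of $J$. For a unit vector $z$, it gives $y=Tz$, $\|y\|\le1$ and $2\|p\|\le\nu\|y-z\|+\xi\|y+z\|$. Squaring $\|y-p\|\le\theta\|z-p\|$ yields
$$\|y\|^2\le\theta^2+2\|p\|\,\|y-\theta^2z\|.$$
The vector $y-\theta^2z$ is a convex combination of $y$ and $y-z$. Since $\|y-z\|\|y+z\|\le2$ by the parallelogram law, we have $\|y-\theta^2z\|\|y+z\|\le2$. Also $\|y-\theta^2z\|\|y-z\|\le2(1+\theta)$. Therefore $\|T\|^2\le\theta^2+2\xi+2(1+\theta)\nu$, and by (16),
$$\|T\|^2+2\xi\le q_2:=\theta^2+2(1+\theta)(\xi+\nu)+2(1-\theta)\xi<\theta^2+(1+\theta)(3-\theta)\varepsilon=1 .$$
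By (6), $x^+-x_*=T^le+(I-T^l)A^{-1}(A-J)e$. Since $\|A^{-1}(A-J)\|\le\xi/(1-\xi)$, for $l\ge2$ we obtain
$$\|x^+-x_*\|\le\frac{\|T\|^2+\xi}{1-\xi}\,\|e\|\le\frac{q_2-\xi}{1-\xi}\,\|e\|,$$
and the last factor is less than $1$. $\square$

## References

[1] I. K. Argyros, S. George and A. Magreñán, Improved semi-local convergence of the Newton-HSS method for solving large systems of equations, *Appl. Math. Lett.*, 98 (2019), 29–35.

[2] Z. Bai, G. H. Golub and M. K. Ng, Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems, *SIAM J. Matrix Anal. Appl.*, 24 (2003), 603–626.

[3] Z. Bai and X. Guo, On Newton-HSS methods for systems of nonlinear equations with positive-definite Jacobian matrices, *J. Comput. Math.*, 28 (2010), 235–260.

[4] J. Caristi, Fixed point theorems for mappings satisfying inwardness conditions, *Trans. Amer. Math. Soc.*, 215 (1976), 241–251.

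[5] M. Chen, Q. Wu and R. Lin, Semilocal convergence analysis for the modified Newton-HSS method under the Hölder condition, *Numer. Algor.*, 72 (2016), 667–685.

[6] R. S. Dembo, S. C. Eisenstat and T. Steihaug, Inexact Newton methods, *SIAM J. Numer. Anal.*, 19 (1982), 400–408.

[7] S. C. Eisenstat and H. F. Walker, Globally convergent inexact Newton methods, *SIAM J. Optim.*, 4 (1994), 393–422.

[8] O. P. Ferreira and B. F. Svaiter, A robust Kantorovich's theorem on the inexact Newton method with relative residual error tolerance, *J. Complexity*, 28 (2012), 346–363; arXiv:1110.3430.

[9] X. Guo and I. S. Duff, Semilocal and global convergence of the Newton-HSS method for systems of nonlinear equations, *Numer. Linear Algebra Appl.*, 18 (2011), 299–315.

[10] X. Wang, Convergence of Newton's method and inverse function theorem in Banach space, *Math. Comput.*, 68 (1999), 169–185.

[11] H. Zhong, G. Chen and X. Guo, Semi-local convergence of the Newton-HSS method under the center Lipschitz condition, *Numer. Algebra Control Optim.*, 9 (2019), 85–99.
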